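# A Short Proof of Geometric Ergodicity for the Bayesian Elastic Net Gibbs Sampler with Fixed Tuning Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roy and Chakraborty (2017) proved that the three-block Gibbs sampler for the Bayesian elastic net (EN), with fixed positive tuning parameters and a proper posterior, is geometrically ergodic for every sample size $n\ge4$ and every design matrix. We give a short proof of this theorem. The drift function is the penalized residual sum of squares alone, and its drift condition follows from the mean of a ratio of two chi-square variables. The ridge penalty then reduces the minorization condition to the fact that a positive continuous function has a positive minimum on a compact set. No moment or inequality for the inverse Gaussian distribution is needed. A brief additional argument allows the ridge parameter to be zero and replaces the condition $n\ge4$ by posterior propriety alone.

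**MSC 2010 subject classifications:** primary 60J05; secondary 62F15, 62J07.

**Keywords:** Bayesian lasso, drift condition, elastic net, geometric ergodicity, Gibbs sampler, minorization condition.

## 1 Introduction

Let a response $\boldsymbol y\in\mathbb R^n$ follow the regression $\boldsymbol y=\mu\mathbf 1_n+X\beta+\epsilon$, where $X$ is an $n\times p$ matrix with centered columns and the errors are independent $N(0,\sigma^2)$ variables. The lasso (Tibshirani, 1996) estimates $\beta$ under an $L_1$ penalty, and the elastic net (Zou and Hastie, 2005) adds an $L_2$, or ridge, penalty. Their Bayesian versions are commonly fitted by a Gibbs sampler that updates $\sigma^2$, a vector $\tau^2$ of latent scales, and $\beta$ in turn (Park and Casella, 2008). Geometric ergodicity of this sampler is the usual justification for attaching Monte Carlo standard errors to its output (Jones and Hobert, 2001).

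Khare and Hobert (2013) established geometric ergodicity for the Bayesian lasso. Roy and Chakraborty (2017, Proposition 1) adapted their method to the EN when $n\ge4$, and Vats (2017) adapted it to the fused, group and sparse group lassos. These are the closest earlier proofs known to us. Their drift functions have two parts, a penalized residual sum of squares and a sum of latent scales. The second part has to be followed through the inverse Gaussian update and balanced against the first. Minorization is then obtained by bounding conditional densities from below. (Our description rests on the article of Roy and Chakraborty and on Vats (2017); we have not consulted the supplement to the former.)

In this paper we show that, for the EN, the second part of the drift function and the density estimates can both be dropped. One step of the chain depends on the current state only through $\beta$ and the penalized residual sum of squares $Q$. When the ridge parameter is positive, an upper bound on $Q$ already confines the pair $(\beta,Q)$ to a compact subset of $\mathbb R^p\times(0,\infty)$. So $Q$ is the only quantity that needs a drift condition, and the distribution of $\tau^2$ matters only in that its density is positive and continuous.

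Several ingredients are borrowed. The bound on the conditional mean of $Q$ goes back to Khare and Hobert (2013); see Vats (2017, Lemma 1). Chi-square recursions for regression Gibbs samplers were used by Rajaratnam and Sparks (2015). Obtaining small sets from continuity and compactness is classical (Meyn and Tweedie, 1993, Chapter 6). For normal regression with a full-rank design, Gao et al. (2026) use the residual sum of squares as a drift function with compact level sets. Nishimura and Suchard (2019) observed, for logistic regression, that a Gaussian factor in a shrinkage prior keeps the chain from wandering to infinity. Our contribution is the reduction to the pair $(\beta,Q)$, and the short proof that results from it.

Section 2 describes the sampler and proves the theorem of Roy and Chakraborty. Section 3, which is not needed for that proof beyond confirming that the posterior exists, treats the lasso and small samples. Section 4 has closing comments. The lemmas are proved in the supplementary material at the end of the paper.

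## 2 Hierarchical model and Gibbs sampler for the elastic net

### 2.1 Gibbs sampler for the elastic net

Write $\mathbb R_+=(0,\infty)$, and fix $\lambda_1,\lambda_2>0$ and $\alpha,\xi\ge0$. In the model of Roy and Chakraborty (2017), $\mu$ has a flat prior and $\sigma^2$ has prior density proportional to $(\sigma^2)^{-\alpha-1}e^{-\xi/\sigma^2}$. Independently for $j=1,\dots,p$,

$$
\beta_j\mid\sigma^2,\tau_j^2\sim N\Big(0,\frac{\sigma^2}{\lambda_2+\tau_j^{-2}}\Big),\qquad
\pi(\tau_j^2)\propto\frac{e^{-\lambda_1^2\tau_j^2/2}}{\sqrt{1+\lambda_2\tau_j^2}} .
$$

Setting $\lambda_2=0$ gives the Bayesian lasso. All formulas in this subsection remain valid in that case.

Let $\theta=(\beta,\tau^2,\sigma^2)\in\Theta=\mathbb R^p\times\mathbb R_+^p\times\mathbb R_+$ and $\tilde{\boldsymbol y}=\boldsymbol y-\bar y\mathbf 1_n$. Define

$$
Q(\theta)=\|\tilde{\boldsymbol y}-X\beta\|^2+\sum_{j=1}^p(\lambda_2+\tau_j^{-2})\beta_j^2+2\xi, \tag{1}
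$$

and put

$$
c=\|\tilde{\boldsymbol y}\|^2+2\xi,\qquad \nu=n-1+p+2\alpha .
$$

Once $\mu$ is integrated out, the posterior density is proportional to

$$
\pi^*(\theta)=(\sigma^2)^{-\nu/2-1}\,e^{-Q(\theta)/(2\sigma^2)}\prod_{j=1}^p\tau_j^{-1}e^{-\lambda_1^2\tau_j^2/2}. \tag{2}
$$

We assume that $c>0$, that is, that $\boldsymbol y$ is not constant or $\xi>0$. This costs no generality: when $n\ge2$, the posterior is proper if and only if $c>0$ (Lemma 3). The assumption makes $Q$ positive everywhere. We denote the posterior distribution by $\Pi$.

The sampler moves from $\theta_0=(\beta_0,\tau_0^2,\sigma_0^2)$ to a new state $\theta$ by drawing from the three full conditionals of (2), in the following order.

1. Draw $\sigma^2$ so that $Q(\theta_0)/\sigma^2\sim\chi^2_\nu$. Its density is $g(\cdot\mid Q(\theta_0))$, where
$$
g(v\mid q)=\frac{(q/2)^{\nu/2}}{\Gamma(\nu/2)}\,v^{-\nu/2-1}e^{-q/(2v)} .
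$$

2. Draw $\tau_1^2,\dots,\tau_p^2$ independently from the densities $h(\cdot\mid\beta_{0j}/\sigma)$, where
$$
h(t\mid b)=\frac{\lambda_1}{\sqrt{2\pi t}}\exp\Big\{\lambda_1|b|-\frac{b^2}{2t}-\frac{\lambda_1^2t}{2}\Big\}.
$$
For $b\neq0$ this is the density of the reciprocal of an inverse Gaussian variable. For $b=0$ it is a gamma density.

3. Draw $\beta\sim N_p(\hat\beta_\tau,\sigma^2A_\tau^{-1})$, where $A_\tau=X^TX+\operatorname{Diag}(\lambda_2+\tau_j^{-2})$ and $\hat\beta_\tau=A_\tau^{-1}X^T\tilde{\boldsymbol y}$. Call this density $\pi(\beta\mid\tau^2,\sigma^2)$.

The Markov transition density is therefore $k(\theta\mid\theta_0)=\kappa(\theta;\beta_0,Q(\theta_0))$, where

$$
\kappa(\theta;b,q)=\pi(\beta\mid\tau^2,\sigma^2)\,g(\sigma^2\mid q)\prod_{j=1}^p h(\tau_j^2\mid b_j/\sigma). \tag{3}
$$

The function $\kappa$ is positive and jointly continuous on $\Theta\times\mathbb R^p\times\mathbb R_+$. We write $K$ for the transition kernel and $\{\theta_m\}_{m\ge0}$ for the chain. Each of the three draws preserves $\Pi$, so $\Pi$ is invariant for $K$.

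### 2.2 Geometric convergence of the elastic net Gibbs sampler

The chain is *geometrically ergodic* if there are a finite function $W$ and a constant $r\in(0,1)$ such that

$$
\|K^m(\theta,\cdot)-\Pi\|_{\rm TV}\le W(\theta)\,r^m\qquad\text{for all }\theta\in\Theta\text{ and }m\ge1. \tag{4}
$$

The following is the theorem of Roy and Chakraborty (2017).

**Proposition 1.** *Let $n\ge4$, $\lambda_1,\lambda_2>0$ and $c>0$. For every $p$ and $X$, the EN Gibbs chain is geometrically ergodic. In (4) one may take $W$ to be a constant multiple of $1+Q$.*

Like the earlier proofs, ours ends with the general drift and minorization theorem (see also Rosenthal, 1995, Theorem 12). We use it in the following form.

**Theorem A** (Hairer and Mattingly, 2011, Theorem 1.2). *Let $K$ be a Markov kernel and $V$ a measurable function with values in $[0,\infty)$. Suppose that $KV\le\gamma V+d$ for some $\gamma\in(0,1)$ and $d\ge0$. Suppose also that, for some $L>2d/(1-\gamma)$, there are $\varepsilon>0$ and a probability measure $\rho$ such that $K(\theta,\cdot)\ge\varepsilon\rho(\cdot)$ whenever $V(\theta)\le L$. Then $K$ has a unique invariant probability measure $\Pi$, and (4) holds for some $r\in(0,1)$ with $W$ a constant multiple of $1+V$.*

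Our drift function is $Q$. Let $S(\tau^2)$ be the minimum of (1) over $\beta$. Taking $\beta=0$ shows that $0\le S\le c$. Both lemmas below hold for $\lambda_1>0$, $\lambda_2\ge0$ and $c>0$.

**Lemma 1.** *For every starting point $\theta_0$,*

$$
Q(\theta_1)=S(\tau_1^2)+\frac ZG\,Q(\theta_0), \tag{5}
$$

*where $\tau_1^2$ is the vector of scales in $\theta_1$, and $Z\sim\chi^2_p$ and $G\sim\chi^2_\nu$ are independent. In particular, if $n\ge4$, then*

$$
KQ\le\gamma Q+c,\qquad \gamma=\frac{p}{n+p+2\alpha-3}<1. \tag{6}
$$

For the minorization condition, let $\delta,L>0$ and define

$$
B_{\delta,L}=\{\theta\in\Theta:\ Q(\theta)\le L\ \text{ and }\ \lambda_2+\tau_j^{-2}\ge\delta\text{ for all }j\}.
$$

**Lemma 2.** *There are $\varepsilon>0$ and a probability density $u$ on $\Theta$ such that $k(\theta\mid\theta_0)\ge\varepsilon u(\theta)$ for all $\theta\in\Theta$ and $\theta_0\in B_{\delta,L}$.*

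*Proof of Proposition 1.* Since $\lambda_2>0$, we may take $\delta=\lambda_2$, and then $B_{\delta,L}=\{Q\le L\}$ for every $L$. By Lemmas 1 and 2, Theorem A applies with $V=Q$. The invariant measure it provides is unique, so it is the posterior. ∎

## 3 Extension to the lasso and to small samples

In this section $\lambda_2$ may be zero and $n\ge1$ is arbitrary. Put $a=(\nu-p)/2=(n-1)/2+\alpha$. We first record when the posterior exists.

**Lemma 3.** *Let $\lambda_1>0$ and $\lambda_2\ge0$. The function $\pi^*$ is integrable if and only if $a>0$ and $c>0$.*

Under the prior $1/\sigma^2$, the condition says that $n\ge2$ and $\boldsymbol y$ is not constant. Nothing more is needed for geometric convergence.

**Proposition 2.** *Let $\lambda_1>0$ and $\lambda_2\ge0$. For every $n$, $p$ and $X$, the Gibbs chain is geometrically ergodic whenever the posterior is proper.*

Two changes are made to the drift function. For small $n$ the mean of $Z/G$ may be too large, so we use a fractional power of $Q$. This device is familiar from random difference equations (Kesten, 1973) and from other Gibbs samplers (Román and Hobert, 2012; Pal and Khare, 2014). For $\lambda_2=0$ we restore the term $T(\theta)=\sum_j\tau_j^2$ of Khare and Hobert (2013), and bound it by a coordinatewise version of their estimate.

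**Lemma 4.** *Let $\lambda_1>0$, $\lambda_2\ge0$, $a>0$ and $c>0$, and set $s=\min(1,a/2)$. There is $\gamma_s\in(0,1)$ such that*

$$
K(Q^s)\le\gamma_sQ^s+c^s
\qquad\text{and}\qquad
KT\le\frac12T+\frac{p(\nu+2)}{2\lambda_1^2}.
$$

*Proof of Proposition 2.* By Lemmas 3 and 4, the function $V=Q^s+T$ satisfies the drift condition with $\gamma=\max(\gamma_s,1/2)$. If $V\le L$, then $Q\le L^{1/s}$ and $\tau_j^{-2}\ge1/L$ for all $j$. Hence $\{V\le L\}\subseteq B_{1/L,\,L^{1/s}}$ for every $L>0$, and Lemma 2 and Theorem A complete the proof. ∎

## 4 Discussions

Some condition beyond minorization on the whole space is unavoidable, because the chain is not uniformly ergodic. Indeed, iterating (5) gives

$$
Q(\theta_m)\ge Q(\theta_0)\prod_{i=1}^m Z_i/G_i,
$$

where the product is positive and its law does not depend on $\theta_0$. For fixed $m$ and $L$ it follows that $K^m(\theta_0,\{Q\le L\})\to0$ as $Q(\theta_0)\to\infty$. Since $\Pi(Q\le L)\to1$ as $L\to\infty$, no power of $K$ converges uniformly in the starting point.

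Roy and Chakraborty (2017) point out that their drift and minorization constants give a computable bound in (4). This feature is retained here. The constants in (6) are explicit, and Section S3 gives an explicit value of $\varepsilon$. That value is exponentially small in $p$, so we make no claim of rapid mixing in high dimensions. Samplers that also update $\lambda_1$ and $\lambda_2$ are outside the scope of our results.

## Supplementary Material

### S1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Denote the new state by $\theta=(\beta,\tau^2,\sigma^2)$. Completing the square in (1) gives

$$
Q(\theta)=S(\tau^2)+(\beta-\hat\beta_\tau)^TA_\tau(\beta-\hat\beta_\tau). \tag{7}
$$

By step 3, the last term equals $\sigma^2Z$, where $Z\sim\chi^2_p$ is independent of $(\tau^2,\sigma^2)$. By step 1, $\sigma^2=Q(\theta_0)/G$ with $G\sim\chi^2_\nu$. This proves (5). If $n\ge4$, then $\nu-2>p$ and $E(Z/G)=p/(\nu-2)$. Taking expectations in (5) and using $S\le c$ gives (6). ∎

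*Proof of Lemma 2.* We may assume that $B_{\delta,L}$ is not empty. For $\theta_0\in B_{\delta,L}$, definition (1) shows that the pair $(\beta_0,Q(\theta_0))$ lies in

$$
H=\{(b,q)\in\mathbb R^p\times\mathbb R:\ \|\tilde{\boldsymbol y}-Xb\|^2+\delta\|b\|^2+2\xi\le q\le L\}.
$$

This set is closed and bounded. Also $q>0$ on $H$, since $q\ge\delta\|b\|^2>0$ if $b\ne0$ and $q\ge c>0$ if $b=0$. Thus $H$ is a compact subset of $\mathbb R^p\times\mathbb R_+$. As $\kappa$ is positive and jointly continuous, the function

$$
w(\theta)=\min_{(b,q)\in H}\kappa(\theta;b,q)
$$

is positive and continuous. By (3), $k(\theta\mid\theta_0)\ge w(\theta)$ for all $\theta_0\in B_{\delta,L}$. Take $\varepsilon=\int_\Theta w\in(0,1]$ and $u=w/\varepsilon$. ∎

### S2 Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* By (7), integrating (2) over $\beta$ gives a constant multiple of

$$
(\sigma^2)^{-a-1}e^{-S(\tau^2)/(2\sigma^2)}\,\det(A_\tau)^{-1/2}\Big(\prod_j\tau_j^{-1}\Big)e^{-\lambda_1^2T/2}.
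$$

If $a=0$, or if $c=0$ (which forces $S=0$), the integral over $\sigma^2$ diverges.

Now let $a,c>0$, and let $\|X\|$ be the operator norm. The triangle and Cauchy–Schwarz inequalities give, for every $\beta$,

$$
\|\tilde{\boldsymbol y}\|^2\le(1+\|X\|^2T)\big(\|\tilde{\boldsymbol y}-X\beta\|^2+\|\beta\|^2/T\big).
$$

Since $\tau_j^{-2}\ge1/T$, it follows that $S\ge c/(1+\|X\|^2T)$. The integral over $\sigma^2$ contributes the factor $\Gamma(a)(S/2)^{-a}$, and $\det A_\tau\ge\prod_j\tau_j^{-2}$. What remains is at most a constant multiple of $(1+\|X\|^2T)^ae^{-\lambda_1^2T/2}$, which is integrable over $\tau^2\in\mathbb R_+^p$. ∎

*Proof of Lemma 4.* For $0\le x\le a$, let

$$
\varphi(x)=E\big[(Z/G)^x\big]=\frac{\Gamma(p/2+x)\,\Gamma(\nu/2-x)}{\Gamma(p/2)\,\Gamma(\nu/2)}.
$$

This function is strictly convex, and $\varphi(0)=\varphi(a)=1$ because $p/2+a=\nu/2$. Hence $\gamma_s=\varphi(s)<1$. As $s\le1$, identity (5) gives $Q(\theta_1)^s\le c^s+(Z/G)^sQ(\theta_0)^s$, and the first inequality follows.

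For the second inequality, we use the identity of Andrews and Mallows (1974),

$$
\int_0^\infty\frac{1}{\sqrt{2\pi t}}\exp\Big\{-\frac{b^2}{2t}-\frac{\lambda_1^2t}{2}\Big\}\,dt=\frac{e^{-\lambda_1|b|}}{\lambda_1}.
$$

Differentiating in $\lambda_1$ shows that $h(\cdot\mid b)$ has mean $|b|/\lambda_1+\lambda_1^{-2}$. By (1) and step 1,

$$
|\beta_{0j}|\le\tau_{0j}\sqrt{Q(\theta_0)}=\tau_{0j}\,\sigma\sqrt G .
$$

Since $E\sqrt G\le\sqrt\nu$, the new value of the $j$th scale satisfies

$$
E(\tau_j^2\mid\theta_0)\le\frac{\tau_{0j}\sqrt\nu}{\lambda_1}+\frac1{\lambda_1^2}\le\frac{\tau_{0j}^2}{2}+\frac{\nu+2}{2\lambda_1^2}.
$$

Summing over $j$ completes the proof. ∎

### S3 An explicit minorization constant

This calculation is not used in Propositions 1 and 2. It relies on a density comparison from the earlier proofs (see Vats, 2017, Lemma 4).

Suppose that $B_{\delta,L}$ is not empty. The smallest value of $q$ on $H$ is the minimum of the ridge criterion, namely

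$$
\ell=\tilde{\boldsymbol y}^T(I_n+XX^T/\delta)^{-1}\tilde{\boldsymbol y}+2\xi>0 .
$$

Put $z=\sqrt{L/(\delta\sigma^2)}$. For $(b,q)\in H$ we have $\ell\le q\le L$ and $|b_j|/\sigma\le z$. The formulas for $g$ and $h$ then give

$$
g(\sigma^2\mid q)\ge(\ell/L)^{\nu/2}g(\sigma^2\mid L),\qquad h(t\mid b_j/\sigma)\ge e^{-\lambda_1z}h(t\mid z).
$$

Insert these bounds in (3) and integrate over $\beta$, $\tau^2$ and $\sigma^2$, in that order. Under $g(\cdot\mid L)$ the variable $G=L/\sigma^2$ is $\chi^2_\nu$. By Jensen's inequality, the constant in Lemma 2 therefore satisfies

$$
\varepsilon\ge(\ell/L)^{\nu/2}\,E\,e^{-p\lambda_1\sqrt{G/\delta}}\ge(\ell/L)^{\nu/2}\,e^{-p\lambda_1\sqrt{\nu/\delta}} .
$$
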